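# Sharp Error Bounds for the MLE and the Firth Correction in the BTL Model with Parametric Utility Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Bradley–Terry–Luce (BTL) model with $d$ alternatives, $p$ utility parameters and an arbitrary fixed questionnaire with $N$ responses, coherence level $\mu$ and dynamic range $B$. Li and Xu proved existence and error bounds for the unconstrained maximum likelihood estimator (MLE) when $N\gtrsim B^3\mu p^{3/2}\log^3d$. We show that, for fixed $B$, the worst-case existence threshold is $(1+o(1))\mu p\log p/\log(1+1/B)$. We then determine the worst-case errors of the MLE and of the Firth correction, up to absolute constants, throughout the range $N\gtrsim B\mu p\log d$. The rates contain a new term, which appears when the bias pushes some fitted log odds into the flat part of the logistic curve. In particular, the MLE attains the parametric rate in the Fisher norm once $N\gtrsim B\mu p^{4/3}$, and in general not earlier. Li and Xu conjectured that the Firth correction is minimax optimal from sample size $p^{3/2}$ on. We prove this with the smaller exponent $4/3$, which is sharp.

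## 1 Introduction

In preference elicitation, a decision maker answers pairwise queries and the experimenter estimates a utility function from the answers. Under the BTL model with a utility that is linear in its parameters, this is a logistic regression whose design is chosen by the experimenter. The design need not resemble a random sample, and responses are often scarce. The two standard estimators are the MLE, which fails to exist when the responses are separated [2], and the Firth correction [10], which is always finite [15] but minimizes a nonconvex function.

The closest work is that of Li and Xu [16]. In the notation of Section 2, their Theorem 4.1 says that if $N\gtrsim B^3\mu p^{3/2}\log^3d$, then with high probability the MLE exists and its error $\Delta$ satisfies
$$\|\Delta\|_{Q,\infty}\lesssim\sqrt{\frac{B\mu p\log d}{N}}+\frac{B\mu p^{3/2}}{N},\qquad \|\Delta\|_H^2\lesssim Bp\log d.\tag{1.1}$$
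Their proof keeps every fitted log odds within a constant of the truth, and this costs $p^{3/2}$ responses. On numerical evidence they conjecture that the Firth correction is minimax optimal at the same sample size [16, Section 5.2]. We ask:

*How large can the errors of these two estimators be on a fixed questionnaire, at each sample size down to the order at which the MLE ceases to exist?*

Sharp existence results are available for Gaussian and other regular random designs [6, 7], including comparisons of items with Gaussian features [24]. For fixed designs, Jun et al. [12] bound linear functions of the MLE from sample size $p^2$ on. This quadratic barrier is studied by Portnoy [20] and by Lin et al. [17], who lower it to $p^{3/2}$ by the jackknife. Chardon et al. [8] determine the worst-case likelihood ratio over fixed designs but do not treat estimation error. Chen [9] and Han et al. [11] treat ranking on general graphs through electrical networks, a tool that general query vectors do not offer. In stratified models, Sartori [22] and Lunardon [18] show asymptotically that modified profile likelihood and Firth's method tolerate $o(m^3)$ strata of size $m$. This corresponds to the exponent $4/3$ for that special structure.

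Our approach does not require the fitted log odds to be close to the truth. We construct an approximate solution of the score equation and show that a small residual there confines every global minimizer.

### 1.1 Main contributions

- We bound the probability of separation on every questionnaire (Theorem 4.1). The resulting threshold has the best possible leading constant (Proposition 3.1).
- We extend and sharpen (1.1) for all $N\gtrsim B\mu p\log d$ (Theorem 4.2), with matching lower bounds (Theorem 3.1). We also improve the query-wise second-order expansion of [16] (Corollary 4.2).
- We prove matching upper and lower bounds for the global minimizers of Firth's objective. They settle the conjecture of [16] with the sharp exponent (Corollary 4.1).

Section 2 describes the model. Sections 3 and 4 state the lower and upper bounds, and Section 5 concludes. The main proofs are in Section 6, with auxiliary material in the appendices.

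We write $\|\cdot\|_2$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. The constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, are absolute.

## 2 Model Setup and Identifiability

### 2.1 Questionnaire and Responses

We use the reparameterized model of [16, Section 2], write $p$ and $\mu$ for their $d_\theta$ and $\mu_Q$, and absorb the known scale $\sigma$ into the features. The responses are independent, with
$$Y_k\sim\mathrm{Ber}(\Psi'(\eta_k)),\qquad \eta_k=o_k+q_k^\top\theta^\star,\qquad \Psi(t)=\log(1+e^t),\qquad k\in[N].$$
The known offsets $o_k$ come from linear equality constraints on the utility. Each query vector $q_k\in\mathbb R^p$ is a difference of two of $d\ge2$ feature vectors, so at most $d^2$ of them are distinct.

We assume identifiability, that is, $W:=N^{-1}\sum_kq_kq_k^\top\succ0$. This forces $p\le d$. We also assume $|\eta_k|\le\log B$ for all $k$. The coherence level is $\mu:=p^{-1}\max_kq_k^\top W^{-1}q_k$.

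### 2.2 Likelihood Function

Put $v_k=\Psi''(\eta_k)\ge1/(4B)$ and
$$H(\theta)=\sum_k\Psi''(o_k+q_k^\top\theta)q_kq_k^\top,\qquad H=H(\theta^\star),\qquad a_k=q_k^\top H^{-1}q_k.$$
Our error bounds are expressed through
$$a:=\max_ka_k\le 4B\mu p/N.\tag{2.1}$$

**Definition 2.1 (MLE and Firth correction).** For $\nu\in\{1,2\}$ and $\iota:=\nu-1$, let $\hat\theta_\nu$ be any global minimizer over $\mathbb R^p$ of
$$\sum_k\big[\Psi(o_k+q_k^\top\theta)-Y_k(o_k+q_k^\top\theta)\big]-\frac\iota2\log\det H(\theta).\tag{2.2}$$
Thus $\hat\theta_1$ is the MLE and $\hat\theta_2$ is the Firth correction. Write $\Delta_\nu=\hat\theta_\nu-\theta^\star$.

The query-wise and Fisher norms are given by $\|\Delta\|_{Q,\infty}=\max_k|q_k^\top\Delta|$ and $\|\Delta\|_H^2=\Delta^\top H\Delta$. The effect of bias will be measured by
$$\Lambda_\nu:=a^{2\nu-1}p+a^{4\nu-1}p^2.$$

Finally, let $f_k(t)=[\Psi'(\eta_k+t)-\Psi'(\eta_k)]/v_k$ and $F_k(t)=\int_0^tf_k$. The numbers $b_{j,k}=f_k^{(j)}(0)$ satisfy
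$$b_{2,k}=1-2\Psi'(\eta_k),\qquad b_{3,k}=1-6v_k,\qquad b_{4,k}=b_{2,k}(1-12v_k).\tag{2.3}$$
As in Bach's self-concordance analysis [3],
$$|f_k''|\le f_k',\qquad |f_k'''|\le f_k',\qquad e^{-|t|}\le f_k'(t)\le e^{|t|}.\tag{2.4}$$
For $j\ge2$ the ratio $\Psi^{(j)}/\Psi''$ is a polynomial in $\Psi'$. Hence each derivative of $f_k$ of fixed order is $O(1)$ on $[-2,2]$, uniformly in $\eta_k$.

## 3 Lower Bounds

Minimax lower bounds are given in [16, Section 3]. The bounds here concern the two particular estimators.

Any list of query vectors with common offset $\log B$ arises from a questionnaire. Compare a reference alternative, whose feature vector is $0$, with alternatives whose feature vectors are $(q,\log B)$, and constrain the last weight to equal one. In this section all offsets are $\log B$ and $\theta^\star=0$.

**Proposition 3.1.** *Ask each of the $p$ coordinate vectors $m$ times, so that $\mu=1$ and $N=mp$. The MLE exists with probability at most $\exp\{-p(1+1/B)^{-m}\}$.*

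*Proof.* The MLE fails to exist if all $m$ responses to some query equal one. These $p$ events are independent, and each has probability $(1+1/B)^{-m}$. ∎

**Theorem 3.1.** *Let $\nu\in\{1,2\}$ and $B\ge2$, and let $p\ge C$ and $m\ge CB\log p$ be integers. There is a questionnaire with $d=2p$, $N=(2p-1)m$, $\mu\le2$, $a\asymp Bp/N$ and diagonal $H$ on which, with probability at least $0.9$, the estimator $\hat\theta_\nu$ exists and*
$$\|\Delta_\nu\|_{Q,\infty}\gtrsim\sqrt{a\log d}+a^\nu\sqrt p+a^{2\nu}p,\qquad \|\Delta_\nu\|_H^2\gtrsim p+a^{4\nu-1}p^2.\tag{3.1}$$
*If also $a^{2\nu-1}p\ge C$, then on the same event the first coordinate, indexed by $0$, satisfies*
$$\Delta_{\nu,0}^2\gtrsim\Lambda_\nu\,(H^{-1})_{00}.\tag{3.2}$$

The proof is in Section 6.1. It builds on the incidental parameter bias in the common odds ratio model [19, 5]. Many such strata are coupled weakly to one further query, and the coupling is tuned so that their combined bias overwhelms it.

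**Remark 3.1.** Both estimators are linearly equivariant. Rescaling the other coordinates makes $(H^{-1})_{00}=\|H^{-1}\|$ and gives the effective rank $\operatorname{tr}(H^{-1})/\|H^{-1}\|$ any value in $(1,p]$. Then (3.2) yields $\|\Delta_\nu\|_2^2\gtrsim\Lambda_\nu\|H^{-1}\|$. Larger values of $\mu$ are obtained by adding a separate coordinate that is queried many times. This changes neither $a$ nor the estimates of the other coordinates.

## 4 Error Rates of the MLE and the Firth Correction

We begin with existence.

**Theorem 4.1.** *Let $m=N/(\mu p)$. The MLE exists and is unique with probability at least*
$$1-2e(m+1)\,p\,(1+1/B)^{-m}.$$

The proof is in Section 6.2.1. Fix $B$ and $\epsilon>0$, let $p\to\infty$, and put
$$N_0=\frac{\mu p\log p}{\log(1+1/B)}.$$
If $N\ge(1+\epsilon)N_0$, the MLE exists with probability tending to one on every questionnaire. If $N\le(1-\epsilon)N_0$, this probability tends to zero on the questionnaire of Proposition 3.1.

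Let $\varepsilon_k=Y_k-\Psi'(\eta_k)$. The linear and bias terms of [16] are
$$\Delta_{lin}=H^{-1}\sum_k\varepsilon_kq_k,\qquad \Delta_{bias}=-\tfrac12H^{-1}\sum_ka_k\Psi'''(\eta_k)q_k.$$

**Theorem 4.2.** *Let $\delta\in(0,1/2]$ and $L=\log(d/\delta)$. Suppose that $aL\le c$, which holds if $N\ge CB\mu pL$. Fix $\nu\in\{1,2\}$ and a matrix $R$ with $p$ columns, and put $\Sigma=RH^{-1}R^\top$. With probability at least $1-\delta$, the minimum of (2.2) is attained and every minimizer satisfies*
$$\|\Delta_\nu\|_{Q,\infty}\lesssim\sqrt{aL}+a^\nu\sqrt p+a^{2\nu}p,\tag{4.1}$$
$$\|\Delta_\nu\|_H^2\lesssim p+L+a^{4\nu-1}p^2,\tag{4.2}$$
$$\|R\Delta_\nu\|_2^2\lesssim\operatorname{tr}\Sigma+\|\Sigma\|(L+\Lambda_\nu),\tag{4.3}$$
$$\|R(\Delta_\nu-\Delta_{lin})\|_2^2\lesssim a\operatorname{tr}\Sigma+\|\Sigma\|(aL^2+\Lambda_\nu).\tag{4.4}$$
*On this event the MLE is unique. So is the Firth correction if $a^2\sqrt p\le c$.*

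The proof is in Section 6.2.2. For $\delta=d^{-2}$, Theorem 3.1 shows that (4.1) and (4.2) are sharp up to absolute constants. With $\nu=1$ they contain (1.1), because $a^2p\lesssim a\sqrt p$ under the hypothesis of [16], and (4.2) replaces $Bp\log d$ by $p+\log d$. Substituting (2.1) gives the following thresholds.

**Corollary 4.1.** *Let $N\ge CB\mu pL$ and $\bar r=\operatorname{tr}(H^{-1})/\|H^{-1}\|+L$. Each bound below holds with probability at least $1-\delta$ once $N/(B\mu)$ exceeds the corresponding entry.*

| Bound | MLE | Firth correction |
|---|---|---|
| $\Vert\Delta\Vert_H^2\lesssim p+L$ | $p^{4/3}$ | $p^{8/7}$ |
| $\Vert\Delta\Vert_{Q,\infty}\lesssim1$ | $p^{3/2}$ | $p^{5/4}$ |
| $\Vert\Delta\Vert_{Q,\infty}\lesssim\sqrt{aL}$ | $p^2/L$ | $p^{4/3}/L^{1/3}$ |
| $\Vert\Delta\Vert_2^2\lesssim\operatorname{tr}(H^{-1})+L\Vert H^{-1}\Vert$ | $p^2/\bar r+p^{5/3}/\bar r^{1/3}$ | $p^{4/3}/\bar r^{1/3}+p^{9/7}/\bar r^{1/7}$ |

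By Theorem 3.1 and Remark 3.1, no entry can be lowered in order when $L\asymp\log p$.

The last two rows are the minimax rates of [16, Theorems 3.2 and 3.1], up to factors of $B$ and $L$. The Firth correction therefore attains both as soon as
$$N\gtrsim B\mu\,(p^{4/3}+pL).$$
This proves the conjecture of Li and Xu, with $4/3$ in place of $3/2$.

It also attains the Cramér–Rao variance asymptotically. If $a\log^2d\to0$ and $a^3p\to0$, then (4.4) with $R=y^\top$ and Lindeberg's theorem give
$$y^\top\Delta_2\big/\sqrt{y^\top H^{-1}y}\ \Rightarrow\ \mathcal N(0,1)$$
along any deterministic sequence of vectors $y\ne0$.

**Corollary 4.2.** *If $aL\le c$, then with probability at least $1-\delta$,*
$$\|\Delta_1-\Delta_{lin}-\Delta_{bias}\|_{Q,\infty}\lesssim aL+a^2p.$$

The proof is in Section 6.2.3. This implies the query-wise bound of [16, Theorem 4.2] under the sample size condition imposed there.

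## 5 Concluding Remarks

In the worst case over fixed questionnaires, the MLE passes four thresholds. It becomes finite at $p\log p$ responses, accurate in the Fisher norm at $p^{4/3}$, bounded in query-wise error at $p^{3/2}$, and query-wise optimal at $p^2/\log p$. The Firth correction lowers the last three exponents to $8/7$, $5/4$ and $4/3$.

Particular questionnaires can behave much better, and our lower bounds do not restrict other estimators. We have not treated the Firth correction below the existence threshold of the MLE, nor queries with more than two alternatives.

## 6 Proofs of Main Results

### 6.1 Proof of Theorem 3.1

**Step 1: the questionnaire.** Let $n=p-1$, $v=\Psi''(\log B)$, and
$$h=\frac1{2mv},\qquad \beta=h^\nu\sqrt n,\qquad \gamma=n^{-1/2}\min\{1,60/\beta\}.$$
By hypothesis, $n$ is large and $h\log n$ is small. Write $\theta=(\theta_0,\lambda_1,\dots,\lambda_n)$ and $s=\gamma\theta_0$. Ask $m$ times each of the $2n+1$ queries with log odds
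$$\log B+\theta_0,\qquad \log B+s\pm\lambda_i\quad(i\in[n]).$$
Then $H=(2h)^{-1}\operatorname{diag}(1+2n\gamma^2,2,\dots,2)$. Hence $h\le a\le2h$ and $\mu=Nva/p\le2$. Moreover,
$$\|\theta\|_{Q,\infty}=\max\{|\theta_0|,\ |s|+\max_i|\lambda_i|\},\qquad \|\theta\|_H^2=\frac{\theta_0^2}{2h}+\frac1h\sum_i(s^2+\lambda_i^2).\tag{6.1}$$
All $f_k$ equal one function $f$. It has $b_2\le-1/3$ and $f\le3/2$, and $f(t)\le t$ for $t\ge0$.

Let $y_0$ and $y_i^\pm$ be the centered success counts divided by $mv$. Put $\chi_i=(y_i^+-y_i^-)/2$ and $\omega_i=(y_i^++y_i^-)/2$, both of which have variance $h$. With $P_i^\pm=f'(s\pm\lambda_i)$, the Schur complement formula gives
$$\det H(\theta)\propto D\prod_i(P_i^++P_i^-),\qquad D=f'(\theta_0)+4\gamma^2\sum_i\Big(\frac1{P_i^+}+\frac1{P_i^-}\Big)^{-1}.$$
Set $\tau_0=\frac\iota2\partial_{\theta_0}\log D$ and $\tau_i=\frac\iota2\partial_{\lambda_i}\log D$. Since $|(\log f')'|\le1$, we have $|\tau_0|\le1/2$ and $\sum_{i\ge1}|\tau_i|\le1/2$.

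The estimator exists with probability at least $0.99$ by Theorem 4.2, whose proof does not use this section. From now on $\theta$ denotes the estimator. Its stationarity equations are
$$U_-(s,\lambda_i)=\chi_i+h\tau_i,\tag{6.2}$$
$$\tfrac12\big(f(\theta_0)-y_0\big)+\gamma\sum_i\big(U_+(s,\lambda_i)-\omega_i\big)=h\tau_0,\tag{6.3}$$
where
$$U_\pm(s,\lambda)=\frac{f(s+\lambda)\pm f(s-\lambda)}2-\frac{\iota h}2\cdot\frac{f''(s+\lambda)\pm f''(s-\lambda)}{f'(s+\lambda)+f'(s-\lambda)}.$$

**Step 2: the stochastic terms.** The $\chi_i$ are i.i.d. and symmetric. For $|t|\le1$, (2.4) gives
$$\log\mathbb Ee^{t\chi_i/h}=\frac{F(t)+F(-t)}{2h}\in\Big[\frac{t^2}{6h},\frac{3t^2}{2h}\Big].\tag{6.4}$$
The cumulant of $\chi_i$ of order $2j$ is therefore $O(h^{2j-1})$. So $\mathbb E\chi_i^4=3h^2+O(h^3)$, and $\mathbb E\chi_i^{2j}=O(h^j)$ for $j\le4$.

With probability at least $0.95$,
$$\sqrt{h\log n}\lesssim\max_i|\chi_i|\le\tfrac1{10},\qquad \sum_i\chi_i^2\ge\tfrac12nh,\qquad |y_0|\lesssim\sqrt h.\tag{6.5}$$
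The upper bound on the maximum follows from (6.4) by Chernoff's inequality, and the last two bounds follow from Chebyshev's. For the lower bound on the maximum, apply the Paley–Zygmund inequality to $e^{t\chi_i/h}$ with $t=\sqrt{h\log n/12}$. It gives
$$\mathbb P\{\chi_i\ge t/6-(h/t)\log2\}\ge\tfrac14e^{-6t^2/h}=\tfrac14n^{-1/2}.$$
The level exceeds $t/12$ for large $n$, and the $n$ events are independent.

If $|s|+|\lambda_i|\le1$, then (6.2) and (2.4) give $|\chi_i|\le e|\lambda_i|+h$. So on (6.5) we always have $|s|+|\lambda_i|\ge(|\chi_i|-h)/3$. By (6.1),
$$\|\theta\|_{Q,\infty}\gtrsim\sqrt{h\log n},\qquad \|\theta\|_H^2\gtrsim n.\tag{6.6}$$
This proves (3.1) when $\beta<C_1\sqrt h$, for any fixed $C_1$. Assume from now on that $\beta\ge C_1\sqrt h$, with $C_1$ large.

**Step 3: the bias of one stratum.** Suppose $|s|\le1$. By (6.2) and (2.4), $e^{-1}(1-e^{-|\lambda_i|})\le|\chi_i|+h\le1/5$. Hence $|\lambda_i|\le1$ and $|\lambda_i|\lesssim\sigma_i:=|\chi_i|+\sqrt h$. Taylor's theorem gives
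$$U_-(s,\lambda_i)=\lambda_i+\frac{b_3}6\lambda_i^3-\frac{\iota hb_3}2\lambda_i+O(\sigma_i^5+|s|),$$
$$U_+(s,\lambda_i)=\frac{b_2}2(\lambda_i^2-\iota h)+\frac{b_4}{24}\lambda_i^4-\frac{\iota h(b_4-b_2b_3)}4\lambda_i^2+O(\sigma_i^6+|s|).$$
Put $\epsilon_i=|s|+h|\tau_i|$. Equation (6.2) first yields $\lambda_i=\chi_i+O(\sigma_i^3+\epsilon_i)$, and then
$$\lambda_i=\chi_i-\frac{b_3}6\chi_i^3+\frac{\iota hb_3}2\chi_i+O(\sigma_i^5+\epsilon_i).$$
Consequently $U_+(s,\lambda_i)=\Phi(\chi_i)+O(\sigma_i^6+\epsilon_i)$, where
$$\Phi(\chi)=\frac{b_2}2(\chi^2-\iota h)+\frac{b_4-4b_2b_3}{24}\chi^4+\frac{\iota h(3b_2b_3-b_4)}4\chi^2.$$
By (2.3), $2b_2b_3-b_4=b_2$. Therefore
$$\mathbb E\Phi(\chi_i)=\begin{cases}b_2h/2+O(h^2),&\nu=1,\\ b_2h^2/8+O(h^3),&\nu=2.\end{cases}$$
In both cases the mean is at most $-h^\nu/25$.

Also $\operatorname{Var}(\Phi(\chi_i)-\omega_i)=O(h)$ and $\mathbb E\sigma_i^6=O(h^3)$. Apply Chebyshev's inequality to $\sum_i(\Phi(\chi_i)-\omega_i)$ and Markov's to $\sum_i\sigma_i^6$. Outside a further event of probability $0.02$, the condition $|s|\le1$ then implies
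$$\sum_i\big(U_+(s,\lambda_i)-\omega_i\big)\le-\frac{nh^\nu}{25}+C\big(\sqrt{nh}+nh^3+n|s|\big).\tag{6.7}$$

**Step 4: the shared coordinate.** Suppose $|s|\le c_1h^\nu$ for a small constant $c_1$. Since $\sqrt{nh}\le nh^\nu/C_1$, the right side of (6.7) is at most $-nh^\nu/30$. As $\gamma nh^\nu=\min\{\beta,60\}$, equation (6.3) gives
$$f(\theta_0)\ge\frac{\min\{\beta,60\}}{15}-C\sqrt h\ge\frac{\min\{\beta,60\}}{20}.$$
Because $f\le3/2$, this forces $\beta<60$, and then $\theta_0\ge\beta/20$.

If instead $|s|>c_1h^\nu$, then $|\theta_0|>c_1h^\nu/\gamma=c_1\max\{\beta,\beta^2/60\}$.

In either case $|\theta_0|\gtrsim\beta+\beta^2$. Together with (6.1), (6.6) and $(H^{-1})_{00}\le2h$, this proves (3.1) and (3.2). ∎

### 6.2 Proofs of Upper Bounds

#### 6.2.1 Proof of Theorem 4.1

We adapt the random contraction method for counting small cuts [14]. See [13, 21] for related sampling and counting results in matroids.

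Change coordinates so that $\sum_kq_kq_k^\top=I$. Then $\|q_k\|_2^2\le1/m$. If a subspace has codimension $r$, the projections of the $q_k$ on its orthogonal complement have squared norms summing to $r$. So at least $mr$ of the $q_k$, counted with multiplicity, lie outside the subspace.

If the cone $\{u:(2Y_k-1)q_k^\top u\ge0\text{ for all }k\}$ is trivial, the negative log-likelihood is coercive and strictly convex, so the MLE exists and is unique. Otherwise the cone, which is pointed, has an extreme ray. That ray is normal to a hyperplane $E$ spanned by query vectors. Let $s(E)\ge m$ count the $q_k$ outside $E$, and put $\varrho=B/(1+B)$. Each of the two normal directions of $E$ lies in the cone only if $s(E)$ responses take prescribed values. Hence
$$\mathbb P\{\text{no MLE}\}\le2\sum_E\varrho^{s(E)}.\tag{6.8}$$

Generate a random hyperplane as follows. Start from $E_p=\{0\}$. For $r=p,\dots,2$, choose $k$ uniformly among the indices with $q_k\notin E_r$, and set $E_{r-1}=E_r+\operatorname{span}(q_k)$. Let $\pi(E)=\mathbb P\{E_1=E\}$.

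Fix $E$ and write $s=s(E)$, $x=s/m$ and $j=\lceil x\rceil$. If $E_r\subseteq E$, at least $\max\{mr,s+r-1\}$ indices are eligible, and exactly $s$ of them lead outside $E$. Thus
$$\pi(E)\ge\prod_{r=2}^j\frac{r-1}{s+r-1}\prod_{r=j+1}^p\Big(1-\frac xr\Big).$$
The reciprocal of the first product is
$$\binom{s+j-1}{j-1}\le(m+1)^{j-1}(1+1/m)^s\le(e(m+1))^x,$$
where the first inequality says that a binomial probability with success rate $1/(m+1)$ is at most one. By Bernoulli's inequality, $1-x/r\ge(1-j/r)^{x/j}$. So the second product, when nonempty, is at least $\binom pj^{-x/j}\ge p^{-x}$.

It follows that $\varrho^s\le\pi(E)\kappa^x$, where $\kappa=e(m+1)p\varrho^m$. If $\kappa\le1$, then $x\ge1$ and $\sum_E\pi(E)=1$ bound (6.8) by $2\kappa$. If $\kappa>1$, the claim is trivial. ∎

#### 6.2.2 Proof of Theorem 4.2

Let $x_k=H^{-1/2}q_k$, let $X$ have rows $x_k^\top$, and put $A=XX^\top$, $\alpha=(a_k)_{k\le N}$ and $\xi=\sum_k\varepsilon_kx_k$. Then
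$$\sum_kv_kx_kx_k^\top=I,\qquad |A_{kl}|\le a,\qquad \sum_lv_lA_{kl}^2=a_k,\qquad \sum_kv_ka_k=p.$$
Products, powers and $O(\cdot)$ bounds of vectors in $\mathbb R^N$ are coordinatewise. We write $f(t)=(f_k(t_k))_k$ and $b_j=(b_{j,k})_k$. For $g\in\mathbb R^N$ define
$$\|g\|_{v,s}=\Big(\sum_kv_k|g_k|^s\Big)^{1/s},\qquad T_j(g)=\sum_kv_kg_kx_k^{\otimes j},\qquad (Kg)_k=\sum_lv_lA_{kl}^2g_l.$$
Write $\|\cdot\|_v$ for $\|\cdot\|_{v,2}$ and $\langle\cdot,\cdot\rangle_v$ for its inner product.

We have $T_1(Xu)=u$, $\|Xu\|_v=\|u\|_2$, $\|Xu\|_\infty\le\sqrt a\|u\|_2$ and $\|\alpha\|_v\le\sqrt{ap}$. The operator $K$ is self-adjoint for $\langle\cdot,\cdot\rangle_v$, and $K\mathbf 1=\alpha$. Furthermore,
$$\|T_j(g)\|_F\le a^{(j-1)/2}\|g\|_v,\quad \|T_2(g)\|\le\|g\|_\infty,\quad (Kg)^2\le\alpha K(g^2),\quad \|Kg\|_v\le a\|g\|_v.\tag{6.9}$$
The first bound follows by duality for $j=1$. For $j\ge2$, use
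$$\|T_j(g)\|_F^2=\sum_{k,l}v_kv_lg_kg_lA_{kl}^j\le\sum_kv_kg_k^2\sum_lv_l|A_{kl}|^j.$$
The second follows from $T_2(\mathbf 1)=I$. The third is the Cauchy–Schwarz inequality, and it implies the fourth.

In the variable $u=H^{1/2}(\theta-\theta^\star)$, the objective (2.2) equals, up to a constant,
$$G(u)=\sum_kv_kF_k(x_k^\top u)-\xi^\top u-\frac\iota2\log\det J(u),\qquad J(u)=T_2(f'(Xu)).$$

**Localization.** The following deterministic lemma takes the place of the fixed-point argument of [16].

**Lemma 6.1.** *Suppose that $a\le1/e$, $\|Xu_0\|_\infty\le1$, and $\nabla G(u_0)=T_1(r)$ with $\|r\|_\infty\le1/36$. Then $G$ attains its minimum, and every global minimizer $\hat u$ satisfies*
$$\|\hat u-u_0\|_2\le15\|r\|_v+108\sqrt a\,\|r\|_v^2.$$

*Proof.* We freeze the leverages in the penalty, as in the adjusted-response form of Firth's equations [10, 15]. By (2.4), $J(u_0)\succeq e^{-1}I$, so $\tilde a_k:=x_k^\top J(u_0)^{-1}x_k\le1$. Put
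$$\varphi_k=F_k-\tfrac\iota2\tilde a_kf_k',\qquad \tilde G(u)=\sum_kv_k\varphi_k(x_k^\top u)-\xi^\top u.$$
Then $\nabla\tilde G(u_0)=\nabla G(u_0)$. Concavity of $\log\det$ gives $G(u)-G(u_0)\ge\tilde G(u)-\tilde G(u_0)$ for every $u$.

By (2.4), $\varphi_k''\ge f_k'/2$, so $\varphi_k''(x_k^\top u_0+t)\ge e^{-|t|}/6$ for all real $t$. Integrate twice and use
$$e^{-|t|}+|t|-1\ge\phi(t):=\frac{t^2}{2+|t|}.$$
With $t_k=x_k^\top(u-u_0)$, this gives
$$G(u)-G(u_0)\ge\sum_kv_k\big[\tfrac16\phi(t_k)-|r_kt_k|\big].$$
If $|t_k|\le1$, then $|r_kt_k|\le t_k^2/36+9r_k^2\le\phi(t_k)/12+9r_k^2$. If $|t_k|>1$, then $|r_kt_k|\le|t_k|/36\le\phi(t_k)/12$. Hence
$$G(u)-G(u_0)\ge\frac{\|u-u_0\|_2^2}{12(2+\sqrt a\|u-u_0\|_2)}-9\|r\|_v^2.$$
So $G$ is coercive. The right side is nonpositive at $\hat u$, and solving this quadratic inequality proves the bound. ∎

**Approximate stationary points.** For the MLE we take $u_0=\xi$. This is the linearized estimator, around which Han et al. [11] expand the score in the ranking model. The Firth correction needs two more terms. Writing $z_j=X\zeta_j$, define
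$$\begin{aligned}
\zeta_1&=\xi,\\
\zeta_2&=-T_1(g_2),& g_2&=\tfrac12b_2(z_1^2-\alpha),\\
\zeta_3&=-T_1(g_3-\mathbb Eg_3),& g_3&=b_2z_1z_2+\tfrac16b_3(z_1^3-3\alpha z_1)+\tfrac12b_2K(b_2z_1).
\end{aligned}$$
Each $\zeta_j$ is a centered polynomial in $\xi$ of degree at most $j$. The next two lemmas are proved in Appendix A.

**Lemma 6.2.** *Let $\nu=2$, $u_0=\zeta_1+\zeta_2+\zeta_3$ and $\psi=\sqrt\alpha+|z_1|+|z_2|^{1/2}+|z_3|^{1/3}$. If $\|\psi\|_\infty\le1$, then $\nabla G(u_0)=T_1(r)$ for some $r$ with*
$$\|r\|_\infty\lesssim\|\psi\|_\infty^4,\qquad \|r\|_v\lesssim\|\psi^4\|_v+a^{3/2}\sqrt p.$$

**Lemma 6.3.** *Let $aL\le1$, $j\in\{1,2,3\}$ and $s\in[2,8]$, and fix a matrix $\tilde R$ with $p$ columns. Each of the following holds with probability at least $1-\delta/100$:*
$$\|z_j\|_\infty\lesssim(aL)^{j/2},\tag{6.10}$$
$$\|z_j\|_{v,s}\lesssim a^{j/2-1/s}\big(p^{1/s}+L^{j/2}\big),\tag{6.11}$$
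$$\|\tilde R\zeta_j\|_2\lesssim a^{(j-1)/2}\big(\|\tilde R\|_F+\|\tilde R\|L^{j/2}\big).\tag{6.12}$$

**Combining the bounds.** We use fewer than twenty instances of Lemma 6.3, so they hold together with probability at least $1-\delta$. Put $\rho=a^{\nu-1/2}(\sqrt p+L^\nu)$.

For $\nu=1$ and $u_0=\xi$, we have $\nabla G(u_0)=T_1(r)$ with $r=f(z_1)-z_1=O(z_1^2)$. Thus $\|r\|_\infty\lesssim aL$ and $\|r\|_v\lesssim\|z_1\|_{v,4}^2\lesssim\rho$.

For $\nu=2$, (6.10) gives $\|\psi\|_\infty\lesssim\sqrt{aL}$, and (6.11) gives
$$\|\psi^4\|_v\lesssim a\|\alpha\|_v+\|z_1\|_{v,8}^4+\|z_2\|_{v,4}^2+\|z_3\|_{v,8/3}^{4/3}\lesssim\rho.$$
Lemma 6.2 then yields $\|r\|_\infty\lesssim(aL)^2$ and $\|r\|_v\lesssim\rho$.

In both cases $\|Xu_0\|_\infty\lesssim\sqrt{aL}$, so Lemma 6.1 applies when $c$ is small. Every global minimizer $\hat u=H^{1/2}\Delta_\nu$ therefore satisfies
$$\sqrt a\,\|\hat u-u_0\|_2\lesssim\sqrt a\rho+a\rho^2\lesssim aL+a^\nu\sqrt p+a^{2\nu}p.\tag{6.13}$$
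This proves (4.1). It also gives $\|\hat u-u_0\|_2^2\lesssim aL^2+\Lambda_\nu$. Combining this with (6.12) for $\tilde R=RH^{-1/2}$ proves (4.3) and (4.4). Taking $R=H^{1/2}$ in (4.3) proves (4.2).

The MLE is unique by strict convexity. If $\nu=2$ and $a^2\sqrt p\le c$, then (4.1) gives $\|X\hat u\|_\infty\le1$. Lemma 6.1 with $u_0=\hat u$ and $r=0$ shows that $\hat u$ is the only global minimizer. ∎

#### 6.2.3 Proof of Corollary 4.2

Work on the event above with $\nu=1$. Put $\beta=a\sqrt p$ and $u_b=H^{1/2}\Delta_{bias}=-\frac12T_1(b_2\alpha)$, so that $\|Xu_b\|_\infty\le\beta$. If $\beta$ exceeds a small constant, then $\beta\lesssim\beta^2$ and (6.13) proves the claim.

Otherwise $t=X\hat u$ satisfies $\|t\|_\infty\le C(\sqrt{aL}+\beta)\le1$, and
$$f(t)=t+\tfrac12b_2z_1^2+O\big((|t|+|z_1|)(|t-z_1|+z_1^2)\big).$$
Insert this in the score equation $T_1(f(t))=\xi$. Since $\|t-z_1\|_v+\|z_1^2\|_v\lesssim\rho$, we obtain
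$$\sqrt a\,\|\hat u-\xi-u_b-\zeta_2\|_2\lesssim(\sqrt{aL}+\beta)\sqrt a\rho\lesssim aL+\beta^2.$$
Finally, $\|z_2\|_\infty\lesssim aL$ by (6.10). ∎

## Appendix A. Proofs of Auxiliary Results

### A.1 Proof of Lemma 6.2

Let $t=z_1+z_2+z_3$, so that $|t|\le\psi\le1$. With $\tilde\alpha=(x_k^\top J(u_0)^{-1}x_k)_k$,
$$\nabla G(u_0)=T_1\big(f(t)-z_1-\tfrac12\tilde\alpha f''(t)\big).$$
Write $J(u_0)=I+E$, where $E=T_2(g)$ and $g=f'(t)-1=b_2z_1+O(\psi^2)$. We have
$$(I+E)^{-1}=I-E+E(I+E)^{-1}E,\qquad \|(I+E)^{-1}\|\le e.$$
Also $x_k^\top Ex_k=(Kg)_k$, and $Ex_k=T_1(g\cdot Xx_k)$ has squared norm at most $(K(g^2))_k$. Hence
$$\tilde\alpha=\alpha-K(b_2z_1)+O(K(\psi^2)).$$
Taylor's theorem gives
$$f(t)=t+\tfrac12b_2z_1^2+b_2z_1z_2+\tfrac16b_3z_1^3+O(\psi^4),\qquad f''(t)=b_2+b_3z_1+O(\psi^2).$$
By (6.9), $\psi K\psi\le\psi^2\sqrt{K(\psi^2)}\le\psi^4+K(\psi^2)$. Collecting terms,
$$f(t)-z_1-\tfrac12\tilde\alpha f''(t)=(z_2+g_2)+(z_3+g_3-\mathbb Eg_3)+r,$$
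where $r=\mathbb Eg_3+O(\psi^4+K(\psi^2))$. The map $T_1$ annihilates both brackets.

Since $\mathbb E\varepsilon_i^3=v_ib_{2,i}$,
$$\mathbb Ez_{1,k}^3=\sum_iv_ib_{2,i}A_{ki}^3,\qquad \mathbb Ez_{1,k}z_{2,k}=-\tfrac12\big\langle b_2\cdot Xx_k,\ K(b_2\cdot Xx_k)\big\rangle_v.$$
Both are at most $aa_k$ in absolute value, so $|\mathbb Eg_3|\le a\alpha$. As $a\le\|\psi\|_\infty^2$, the bound on $\|r\|_\infty$ follows. For the bound on $\|r\|_v$, use $\|a\alpha\|_v\le a^{3/2}\sqrt p$ and
$$\|K(\psi^2)\|_v^2\le a\langle\mathbf 1,K(\psi^4)\rangle_v=\langle a\alpha,\psi^4\rangle_v\le\|a\alpha\|_v\|\psi^4\|_v.\qquad∎$$

### A.2 Proof of Lemma 6.3

We bound moments of polynomials through their derivatives, in the spirit of [1]. Write $\|Z\|_{(m)}=(\mathbb E|Z|^m)^{1/m}$. All exponents below satisfy $2\le m\lesssim L$, and they are multiplied by a constant only a bounded number of times.

**Step 1: a moment inequality.** For a unit vector $y$, regard $P=y^\top\zeta_j$ as a polynomial in $\xi$, and set
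$$\Gamma_{j,y}=\|\nabla P\|_2+\sqrt a\,\|\nabla^2P\|_F+a\|\nabla^3P\|_F.$$
Let $S=\sum_i|\varepsilon_i|x_ix_i^\top$. Since $\mathbb ES=2I$, Lemma B.2 gives $\mathbb P\{\|S\|\ge t\}\le pe^{-t/a}$ for $t\ge2e^2$. Hence $\big\|\|S\|\big\|_{(m)}\lesssim1+a(\log p+m)\lesssim1$.

Given the responses, resampling $Y_i$ changes it with probability $|\varepsilon_i|$, and then moves $\xi$ by $\pm x_i$. For a tensor $\mathcal T$ of order $l$, viewed as a $p^{l-1}\times p$ matrix,
$$\sum_i|\varepsilon_i|\langle\mathcal T,x_i^{\otimes l}\rangle^2\le a^{l-1}\sum_i|\varepsilon_i|\,\|\mathcal Tx_i\|_2^2\le a^{l-1}\|S\|\,\|\mathcal T\|_F^2.$$
Taylor's formula, which is exact for $P$, now gives
$$\sum_i|\varepsilon_i|\big(P(\xi)-P(\xi\pm x_i)\big)^2\le\|S\|\,\Gamma_{j,y}^2$$
for any choice of signs. Lemma B.1, applied to $\pm P$, and Hölder's inequality yield
$$\|y^\top\zeta_j\|_{(m)}\lesssim\sqrt m\,\|\Gamma_{j,y}\|_{(2m)}.\tag{A.1}$$
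A seminorm $\mathsf N\le\lambda\|\cdot\|_2$ is a maximum of linear forms of norm at most $\lambda$. Its decrease under resampling is at most that of the form attaining the maximum. The same argument therefore gives
$$\big\|(\mathsf N(\zeta_j)-\mathbb E\mathsf N(\zeta_j))_+\big\|_{(m)}\lesssim\lambda\sqrt m\,\big\|\sup_y\Gamma_{j,y}\big\|_{(2m)}.\tag{A.2}$$

**Step 2: the derivatives.** Put $w=Xy$, $M=T_2(b_2w)$, $\tilde w=XM\xi$ and $D=T_2(b_2z_1)$. By (6.9),
$$\|M\|_F\le\sqrt a,\qquad \|D\|\le\|z_1\|_\infty,\qquad \|\tilde w\|_v=\|M\xi\|_2\le\|wz_1\|_v\le\|z_1\|_\infty.$$
Clearly $\Gamma_{1,y}=1$. For $j=2$ we have $\nabla P=-M\xi$ and $\nabla^2P=-M$, so
$$\Gamma_{2,y}\le\|wz_1\|_v+a.\tag{A.3}$$
For $j=3$, note that $\langle w,b_2z_1z_2\rangle_v=\xi^\top M\zeta_2$ and that $\zeta_2$ has Jacobian $-D$. Thus
$$-\nabla P=T_1\big(b_2wz_2-b_2z_1\tilde w+\tfrac12b_3w(z_1^2-\alpha)+\tfrac12b_2K(b_2w)\big),$$
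$$-\nabla^2P=-MD-DM+T_2(b_3wz_1-b_2\tilde w).$$
In particular $\|\nabla^2P\|_F\lesssim\sqrt a\|z_1\|_\infty$.

The third derivative is $-T_3(b_3w)$ plus three index permutations of the tensor with slices $T_2(b_2\cdot XM_l)$, where $M_1,\dots,M_p$ are the columns of $M$. By (6.9), each of these four tensors has Frobenius norm at most $a$. Consequently
$$\Gamma_{3,y}\lesssim\|wz_2\|_v+\|z_1\tilde w\|_v+\|wz_1^2\|_v+a(1+\|z_1\|_\infty).\tag{A.4}$$

**Step 3: fixed directions.** We show for $j=1,2,3$ in turn that
$$\|y^\top\zeta_j\|_{(m)}\lesssim a^{(j-1)/2}m^{j/2},\qquad \big\|\|z_j\|_\infty\big\|_{(m)}\lesssim(aL)^{j/2}.\tag{A.5}$$
The second bound follows from the first with exponent $m+L$, because there are at most $d^2$ distinct $x_k$, each of norm at most $\sqrt a$.

For the first bound we use (A.1) and Minkowski's inequality in the form
$$\big\|\|g\|_v\big\|_{(2m)}^2\le\sum_kv_k\|g_k\|_{(2m)}^2.$$
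The case $j=1$ is immediate. It gives $\|z_{1,k}\|_{(2m)}\lesssim\sqrt{am}$. Since $\|w\|_v=1$, (A.3) yields $\|\Gamma_{2,y}\|_{(2m)}\lesssim\sqrt{am}$, which proves the case $j=2$.

These two cases and the identity $\tilde w_k=(Mx_k)^\top\xi$ give
$$\|z_{2,k}\|_{(2m)}+\|z_{1,k}^2\|_{(2m)}\lesssim am,\qquad \|z_{1,k}\tilde w_k\|_{(2m)}\lesssim\sqrt a\,m\,\|Mx_k\|_2.$$
As $\sum_kv_k\|Mx_k\|_2^2=\|M\|_F^2\le a$, (A.4) yields $\|\Gamma_{3,y}\|_{(2m)}\lesssim am$. This proves the case $j=3$.

**Step 4: seminorms.** By (A.3) and (A.4),
$$\sup_y\Gamma_{2,y}\le\|z_1\|_\infty+a,\qquad \sup_y\Gamma_{3,y}\lesssim\|z_2\|_\infty+\|z_1\|_\infty^2+a.$$
So $\|\sup_y\Gamma_{j,y}\|_{(2m)}\lesssim(aL)^{(j-1)/2}$ by (A.5). Apply Markov's inequality with $m=8L$, noting that $e^{-8L}\le\delta/100$. Then (A.5) gives (6.10), and (A.2) gives
$$\mathsf N(\zeta_j)\le\mathbb E\mathsf N(\zeta_j)+C\lambda a^{(j-1)/2}L^{j/2}$$
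with probability at least $1-\delta/100$.

For $\mathsf N(u)=\|Xu\|_{v,s}$ we may take $\lambda=a^{1/2-1/s}$, and (A.5) gives
$$\mathbb E\|z_j\|_{v,s}^s\lesssim a^{(j-1)s/2}\sum_kv_ka_k^{s/2}\le a^{js/2-1}p.$$
This proves (6.11). For $\mathsf N(u)=\|\tilde Ru\|_2$ take $\lambda=\|\tilde R\|$. Applying (A.5) to each row gives $\mathbb E\|\tilde R\zeta_j\|_2^2\lesssim a^{j-1}\|\tilde R\|_F^2$, which proves (6.12). ∎

## Appendix B. Supporting Lemmas

**Lemma B.1** ([4, Theorem 2]). *Let $Z$ be an integrable function of independent variables $Y_1,\dots,Y_N$. Let $Z^{(i)}$ be its value after $Y_i$ is replaced by an independent copy, and put $V^+=\sum_i\mathbb E[(Z-Z^{(i)})_+^2\mid Y_1,\dots,Y_N]$. For every real $m\ge2$,*
$$\|(Z-\mathbb EZ)_+\|_{(m)}\le\sqrt{3m}\,\big\|\sqrt{V^+}\big\|_{(m)}.$$

**Lemma B.2** ([23, Theorem 1.1]). *Let $S$ be a finite sum of independent positive semidefinite $p\times p$ matrices, each of spectral norm at most $a$. For every $t\ge\|\mathbb ES\|$,*
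$$\mathbb P\{\|S\|\ge t\}\le p\,\big(e\|\mathbb ES\|/t\big)^{t/a}.$$
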